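# The Optimal Training Noise for Nonlinear Denoisers: Universal Shrinkage and the Memorization Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments show that denoising networks do best when they are trained with more noise than they see at test time. We prove this shrinkage phenomenon for nonlinear networks that are large enough to reach the global minimum of the denoising loss. The result holds at finite sample size $N$, in any dimension, for every bounded data distribution without near duplicates. Once the test noise variance is below a constant times $1/\log N$, every training variance up to twice the test variance is strictly suboptimal. We then show that on every separated data set the error is asymptotically an affine function of the training variance, over a range that is sharp. For log-concave data and data with independent blocks, we give an asymptotically exact formula for the error curve. The error falls linearly up to a memorization threshold, after which it equals the infinite data error. For Gaussian data, the optimal training variance is the larger of this threshold and the test variance. At low noise, using it reduces the required sample size to roughly its square root.

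## 1 Introduction

Sonthalia & Nadakuditi (2023) asked how much noise should be added to the training data of a denoising network when the test noise is known, and how the answer depends on the sample size. Their nonlinear networks preferred a training signal to noise ratio (SNR) below the test SNR, which they called shrinkage. Tuning the noise also mitigated sample-wise double descent. Their theory covers a linear network and rank 1 data, and in that model double descent survives tuning.

We study the same question at the other extreme of model capacity. The network is unconstrained, the noise is redrawn during training, and the loss is minimized exactly. The training noise is then the only regularizer.

**Contributions.**

1. We prove shrinkage at finite sample size with no model for the data (Theorem 1).
2. We find a linear law for the error that holds on every separated data set (Theorem 2).
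3. We derive the asymptotic error curve for a class of distributions that includes log-concave and product distributions (Theorem 3). In this class, the tuned error is asymptotically monotone in the sample size. For log-concave data, the threshold in the formula can be read off from the distances to the two nearest training points.

### 1.1 Related work

Kausik et al. (2024) extended the linear theory to low rank data, and Ghane et al. (2026) optimized the training noise covariance of linear denoisers. For two-layer autoencoders, Cui & Zdeborová (2023) computed learning curves and Mignacco & Mori (2025) optimized noise schedules, both with methods from statistical physics.

The unconstrained minimizer is the empirical score of the diffusion literature. Its memorization transition was analyzed through the random energy model (Derrida, 1981) by Biroli et al. (2024) and Hunt et al. (2026). The latter place the transition where mutual information equals $\log N$, and find that the best patch size lies near it. Latourelle-Vigeant et al. (2026) show that kernel gradient flow eventually reaches this minimizer. They compute its error for equal training and test noise, with $N$ proportional to the dimension.

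The closest work to Theorem 3 is Biroli & Mézard (2024). Our threshold is the analogue of their glass transition for kernel density estimates, and their participation ratios suggest our factor $1-s/u$. They study the density estimate, whose best bandwidth lies inside the glass phase, and not the denoising error. Huleihel & Merhav (2014) compute mismatched errors from gradients of partition functions for random spherical codes. There the signal is one of the stored points, whereas ours is new.

Our estimator is also an exponentially weighted aggregate. Equation 6 below and the special role of twice the test variance are due to Leung & Barron (2006), who used them for upper bounds. Lecué & Mendelson (2013) constructed regression problems on which low temperatures fail. Theorem 1 instead compares two temperatures on each distribution.

## 2 Problem Set Up

Let $\pi$ be a distribution on $\mathbb R^M$ with finite moments of all orders. Let $x_1,\dots,x_N$ be independent samples from it, with $N\ge2$, and write $L=\log N$. For a training noise variance $s>0$, the loss is

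$$\ell_s(f)=\frac1N\sum_{i=1}^N\mathbb E_{\xi\sim\mathcal N(0,I)}\|x_i-f(x_i+\sqrt s\,\xi)\|^2.$$

Its unique continuous minimizer is the conditional mean

$$f_s(y)=\sum_{i=1}^N w_ix_i,\qquad w_i=\frac{e^{-\|y-x_i\|^2/2s}}{\sum_je^{-\|y-x_j\|^2/2s}}.\tag{1}$$

This is a feedforward network with one hidden layer of $N$ softmax units. Any architecture of continuous functions that can represent $f_s$ returns $f_s$ when trained to a global minimum.

The test input is $y=x+\sigma z$, where $\sigma>0$, and $x\sim\pi$ and $z\sim\mathcal N(0,I)$ are independent of each other and of the training data. The generalization error is

$$R_N(s)=\mathbb E\|x-f_s(y)\|^2.$$

**We want to know which $s$ minimizes $R_N(s)$ for given $\sigma$ and $N$, and how much is gained by using it.**

### 2.1 Signal to Noise Ratio (SNR)

We fix the signal and vary the noise. The ratio of the test SNR to the training SNR is $\sqrt s/\sigma$, so shrinkage means that the optimal $s$ exceeds $\sigma^2$. We call $s=\sigma^2$ *matched* training.

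### 2.2 The Memorization Threshold

For a probability measure $\nu$, define the posterior $\nu_{y,s}(dv)\propto e^{-\|y-v\|^2/2s}\nu(dv)$. When $\nu$ is the empirical measure, its mean is $f_s(y)$, and we write $V_N(s)$ for the expected trace of its covariance. When $\nu=\pi$, we write $m$ for its mean and set

$$R_\infty(s)=\mathbb E\|x-m\|^2,\qquad V_\infty(s)=\mathbb E\operatorname{Tr}\operatorname{Cov}(\pi_{y,s}),\qquad K(s)=\mathbb E\,\mathrm{KL}(\pi_{y,s}\|\pi).$$

In all of these, $y$ carries the test noise. Let $\operatorname{mmse}(s)$ be the Bayes error at noise variance $s$, so that $R_\infty(\sigma^2)=\operatorname{mmse}(\sigma^2)$. The function $K$ is continuous and nonincreasing (Equation 10).

**Definition 1.** *The memorization threshold is $s_N=\inf\{s>0:K(s)\le L\}$. The neighbor gap is $\Delta_N=\frac12\mathbb E[d_2^2-d_1^2]$, where $d_1\le d_2$ are the distances from $y$ to its two nearest training points.*

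Since $K(\sigma^2)$ is the mutual information $I(x;y)$, we have $s_N>\sigma^2$ exactly when $\log N<I(x;y)$.

## 3 Double Descent for Unconstrained Denoisers

The network in Equation 1 has no interpolation threshold. Even so, matched training can show double descent, and tuning the noise can remove it.

**Proposition 1** (Proof in Appendix B)**.** *Let $J\to\infty$, $M=\lceil e^{5J}\rceil$ and $\sigma^2=1/(2J)$. Let $\pi$ give mass $e^{-J/9}$ to the origin and spread the rest uniformly over the standard basis. Let $N=\lceil e^{\alpha J}\rceil$. Then $\inf_sR_N(s)\to1$ for all $\alpha\in(0,2)$, while*

$$R_N(\sigma^2)\to\begin{cases}2-\sqrt\alpha&\alpha\in(0,\frac19)\cup(\frac49,1),\\[2pt] 1&\alpha\in(\frac19,\frac49)\cup(1,2).\end{cases}$$

Thus the matched error falls from $2$ to $1$, jumps to $4/3$, and falls to $1$ again.

## 4 Theoretical Problem Assumptions

### 4.1 Assumptions for the shrinkage theorem

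**Assumption 1.** *The distribution $\pi$ is supported in the unit ball. For some $\delta\in(0,2]$, we have $\Pr[\|x_1-x_2\|<\delta]\le N^{-3}$ and $N\ge2^{14}L/\delta^2$.*

This asks that the training set be unlikely to contain near duplicates. It requires no density, smoothness, or independence between coordinates.

### 4.2 Assumptions for the exact formula

**Definition 2.** *A measure $\nu$ has convex Poincaré constant $P$ if $\operatorname{Var}_\nu\phi\le P\int\|\nabla\phi\|^2d\nu$ for all smooth convex $\phi$.*

**Assumption 2.** *There are $\Lambda,\kappa\ge1$ such that*

1. *$\operatorname{Tr}\operatorname{Cov}(\pi)\le\Lambda L$ and $1/\Lambda\le\sigma^2\le\Lambda$;*
2. *$\pi$ has convex Poincaré constant $\kappa$;*
3. *every $\pi_{y,s}$ has convex Poincaré constant $\Lambda(1+s)$.*

Here the units are chosen so that the noise variance is of order one and the error is at most of order $L$. We think of $\Lambda$ as fixed and $\kappa=o(L)$. No relation between $N$ and $M$ is assumed.

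## 5 Theoretical Results and Consequences

**Theorem 1** (Shrinkage)**.** *Suppose Assumption 1 holds and $\sigma^2\le\delta^2/(256L)$. Let*

$$s^\circ=\frac{\delta^2}{64L},\qquad g=\frac{\delta^4}{256(\delta^2+256L\Delta_N)}.$$

*Then for every $s>0$,*

$$R_N(s)-R_N(s^\circ)\ge g-(s-2\sigma^2)^+\frac{\sqrt{2L}}\sigma.$$

*In particular, every $s\le2\sigma^2$ is suboptimal by at least $g$, and every optimal $s$ satisfies $s/\sigma^2\ge2+g/(\sigma\sqrt{2L})$.*

We have not optimized the constants. The next proposition shows that the gain is usually of constant order and that the range of $\sigma$ has the right order.

**Proposition 2** (Proof in Appendix B)**.** *Let $\pi$ be supported in the unit ball. If $\sigma^2\le1/(2L)$, then $\sum_{n=2}^N\Delta_n/n\le2$. If $\sigma^2\ge8/L$, then $R_N(\sigma^2)\le\operatorname{mmse}(\sigma^2)+16/\sqrt N$.*

By the first part, $L\Delta_n$ is bounded on average when sample sizes are counted on a logarithmic scale. For such sample sizes, $g$ is of order at least $\delta^4$, whatever $N$, $M$ and $\sigma$ are. By the second part, matched training is nearly optimal once $\sigma^2$ is a large enough multiple of $1/\log N$.

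The second theorem gives the shape of the error curve. It does not need random data.

**Theorem 2** (Linear law)**.** *Fix $x\in\mathbb R^M$, and fix $x_1,\dots,x_N$ in the unit ball with pairwise distances at least $\delta$. Let $R(s,\sigma)=\mathbb E_z\|x-f_s(y)\|^2$, where $f_0$ is the nearest neighbor rule. Let $\operatorname{df}(\sigma)=\mathbb E_z\langle z,f_0(y)\rangle/\sigma\ge0$ be the degrees of freedom of that rule, and let $s_0(\sigma)=\delta^2\sigma/\sqrt{8L}$. Then for $\epsilon\in(0,1)$ and $0<\sigma_0\le L^{-1/2}$,*

$$\frac1{\sigma_0}\int_{\sigma_0}^{2\sigma_0}\ \sup_{s\le(1-\epsilon)s_0(\sigma)}\big|R(s,\sigma)-R(0,\sigma)+s\operatorname{df}(\sigma)\big|\,d\sigma\le C_\epsilon L^{-1/4},$$

*where $C_\epsilon$ depends only on $\epsilon$.*

The range is sharp, including its constant. For orthonormal $x_i$ and $x=0$, we have $\delta^2=2$, $R(0,\sigma)=1$ and $\operatorname{df}(\sigma)\sim\sqrt{2L}/\sigma$. The line therefore reaches zero at $s\sim s_0(\sigma)$, and the error cannot follow it further.

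The third theorem locates the end of the linear part and describes what follows it.

**Theorem 3** (Generalization error)**.** *Suppose Assumption 2 holds, and let $\eta=(\kappa/L)^{1/12}$. There are $c,C>0$, depending only on $\Lambda$, such that the following holds if $\eta\le c$. For every $s>0$ for which $u=\max(s,s_N)$ is at least $1/\Lambda$,*

$$\Big|R_N(s)-R_\infty(u)-\Big(1-\frac su\Big)V_\infty(u)\Big|\le C\eta L.\tag{2}$$

If $s_N\ge\sigma^2$, this covers every $s>0$. Otherwise it covers every $s\ge\sigma^2$, and it shows that matched training attains the Bayes error up to $C\eta L$.

### 5.1 Data Distributions

**Bounded densities.** Suppose $\pi$ has density at most $B^r$ relative to the uniform measure on an $r$ dimensional unit ball. Then $\Pr[\|x_1-x_2\|<\delta]\le(B\delta)^r$, so we may take $\delta=N^{-3/r}/B$ in the first inequality of Assumption 1. This is of constant order whenever $\log N=O(r)$.

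**Log-concave data.** Let $\pi$ be log-concave with covariance $\Sigma$. Each $\pi_{y,s}$ has Poincaré constant at most $s$ (Brascamp & Lieb, 1976). The Poincaré constant of $\pi$ is at most a universal constant times $\|\Sigma\|_F$ (Lee & Vempala, 2024). Hence $\eta\to0$ for all log-concave data with $\operatorname{Tr}\Sigma=O(L)$ and $\|\Sigma\|_{op}=o(L)$.

**Independent blocks.** Suppose $x$ consists of independent blocks, each with an arbitrary law on a set of diameter at most $\sqrt\Lambda$. Let $x^{(j)}$ be $x$ with block $j$ resampled. For convex $\phi$, the Efron–Stein inequality gives

$$\operatorname{Var}\phi\le\sum_j\mathbb E\big[(\phi(x)-\phi(x^{(j)}))^+\big]^2\le\Lambda\,\mathbb E\|\nabla\phi\|^2.$$

The posteriors have the same product form, so conditions 2 and 3 hold with $\kappa=\Lambda$. This includes discrete and multimodal data.

### 5.2 Insights and Phenomena

#### 5.2.1 Optimal Amount of Noise.

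**Corollary 1.** *Under the hypotheses of Theorem 3, let $s_*=\max(\sigma^2,s_N)$. Then*

$$\inf_{s>0}R_N(s)=\inf_{u\ge s_*}R_\infty(u)+O(\eta L).\tag{3}$$

*If $s_N>\sigma^2$, then for all $s\le s_N$,*

$$R_N(s)-R_N(s_N)\ge c\,(1-s/s_N)\operatorname{mmse}(\sigma^2)-C\eta L.$$

*If $R_\infty$ is nondecreasing on $[\sigma^2,\infty)$, then $s_*$ is optimal up to an error $O(\eta L)$.*

The last condition concerns only the infinite data denoiser. For Gaussian data with covariance eigenvalues $\lambda_j$, Gaussian conditioning gives

$$R_\infty(u)=\sum_j\frac{\lambda_j(u^2+\sigma^2\lambda_j)}{(\lambda_j+u)^2},\qquad V_\infty(u)=\sum_j\frac{\lambda_ju}{\lambda_j+u},$$

$$K(u)=\frac12\sum_j\Big[\log\Big(1+\frac{\lambda_j}u\Big)+\frac{\lambda_j(\sigma^2-u)}{(\lambda_j+u)^2}\Big].$$

Then $R_\infty'(u)=2(u-\sigma^2)\sum_j\lambda_j^2/(\lambda_j+u)^3$, so the condition holds for every covariance. It also holds for uniform data on $\{\pm1\}^r$, where $R_\infty(u)-R_\infty(\sigma^2)=\sum_j\mathbb E(\tanh(y_j/u)-\tanh(y_j/\sigma^2))^2$. In these cases, **the optimal training variance is $\max(\sigma^2,s_N)$.**

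The threshold can be measured without knowing $\pi$.

**Proposition 3** (Proof in Appendix B)**.** *Under the hypotheses of Theorem 3, suppose also that $\pi$ is log-concave, $s_N\ge\sigma^2$, and $\operatorname{mmse}(\sigma^2/2)\ge L/\Lambda$. Then $|s_N-\Delta_N|\le C\eta$.*

#### 5.2.2 Double Descent Curves.

Since $s_N$ is nonincreasing in $N$, so is the main term of Equation 3. Under Assumption 2, the tuned error therefore has no sample-wise double descent at leading order. This is the phenomenon that the linear model of Sonthalia & Nadakuditi (2023) did not capture.

Monotonicity can fail without tuning. Take standard Gaussian data on an $r$ dimensional subspace, and let $r\to\infty$ with $L/r\to\alpha>0$. Theorem 3 gives

$$\frac{R_N(s)}r=\frac{u^2+\sigma^2}{(1+u)^2}+\frac{u-s}{1+u}+o(1),\qquad u=\max(s,s_N).\tag{4}$$

If $(1+s)(3+s)<2(1+\sigma^2)$, the right side has negative derivative in $u$ at $u=s$. More data then hurts over a range of $\alpha$.

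#### 5.2.3 Noise as a Regularizer.

The second term of Equation 4 is the cost of memorization. Raising $s$ to $s_N$ removes it and leaves the first term unchanged. For example, let $\alpha=1$ and $\sigma^2=0.01$. Then $s_N\approx0.14$, and tuning lowers the error per dimension from about $0.136$ to about $0.023$.

We can also measure the gain in samples. Suppose we want twice the Bayes error in Equation 4, and let $\sigma\to0$. Matched training needs $s_N\sim2\sigma^2$, while tuned training needs only $s_N\sim\sigma$. Since $\alpha=\frac12\log(1/s_N)+o(1)$, the required sample sizes satisfy

$$N_{\text{tuned}}=N_{\text{matched}}^{1/2+o(1)}.$$

## 6 Proofs of Theorems 1 and 2

### 6.1 Step 1: Decompose the error.

For $\theta=(\beta,\gamma)$ with $\beta>0$, let $H_\theta(v)=-\frac\beta2\|v-x\|^2+\gamma\langle z,v\rangle$ and

$$F(\theta)=\mathbb E\log\frac1N\sum_ie^{H_\theta(x_i)},\qquad a(\theta)=\log\int e^{H_\theta}d\pi,\qquad A(\theta)=\mathbb E\,a(\theta).$$

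These functions are convex in $\theta$. Put $\theta_b=(b,b\sigma)$ and $h=H_{\theta_1}$. Then $h(v)=-\frac12\|y-v\|^2$ up to a term that does not depend on $v$, so $w_i\propto e^{h(x_i)/s}$. Write $\bar h(s)=\mathbb E\sum_iw_ih(x_i)$.

The posterior weight decreases with $\|v-y\|$, so $\int\|v-y\|^jd\nu_{y,s}\le\int\|v-y\|^jd\nu$ for all $j\ge0$. This justifies every differentiation under an expectation below.

**Lemma 1.** *At $\theta=\theta_{1/s}$,*

$$-2\partial_\beta F=R_N(s)+V_N(s),\qquad\partial_\gamma F=\mathbb E\langle z,f_s(y)\rangle=\frac\sigma sV_N(s).\tag{5}$$

*The same holds for $A$, $R_\infty$ and $V_\infty$. Further,*

$$R_N(s)=-2\bar h(s)+\Big(\frac{2\sigma^2}s-1\Big)V_N(s).\tag{6}$$

*If the $x_i$ lie in the unit ball, then $V_N(s)\le s\sqrt{2L}/\sigma$. All of this remains true with $x$ and the $x_i$ held fixed.*

*Proof.* Differentiating gives $-2\partial_\beta F=\mathbb E\sum_iw_i\|x_i-x\|^2=R_N+V_N$ and $\partial_\gamma F=\mathbb E\langle z,f_s\rangle$. The Jacobian of the posterior mean in $z$ is $\gamma$ times the posterior covariance, so Gaussian integration by parts completes Equation 5. Hence $\bar h=-\frac12(R_N+V_N)+\sigma^2V_N/s$, which is Equation 6. Finally, $\mathbb E\langle z,f_s\rangle\le\mathbb E\max_i\langle z,x_i\rangle\le\sqrt{2L}$. □

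Let $q=1-\max_iw_i$. If the training points are $\delta$-separated, the trace of the posterior covariance satisfies

$$\frac12\sum_{i\ne j}w_iw_j\|x_i-x_j\|^2\ge\frac{\delta^2}2\Big(1-\sum_iw_i^2\Big)\ge\frac{\delta^2q}2.\tag{7}$$

### 6.2 Step 2: Show that near ties occur.

**Lemma 2** (Proof in Appendix A)**.** *For every $\pi$ and $s$, we have $\mathbb Eq\ge s/(16(s+4\Delta_N))$.*

### 6.3 Step 3: Proof of Theorem 1.

Take the weights at $s^\circ$. Let $\bar q=\mathbb Eq$, and let $p=\delta^2/(16(\delta^2+256L\Delta_N))$ be its lower bound from Lemma 2. Since

$$\Delta_N\le\mathbb E[\max_ih(x_i)-\min_ih(x_i)]\le2+2\sigma\sqrt{2L}\le3,$$

we have $\bar q\ge p\ge\delta^2/(2^{14}L)\ge1/N$.

The training set fails to be $\delta$-separated with probability at most $1/(2N)\le\bar q/2$. Equation 7 therefore gives $V_N(s^\circ)\ge\delta^2\bar q/4$. This is the benefit of averaging.

For its cost, label the points so that $w_1$ is largest. The other weights sum to $q$, so

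$$h(x_1)-\sum_iw_ih(x_i)=s^\circ\sum_{i\ge2}w_i\log\frac{w_1}{w_i}\le s^\circ q\log\frac Nq.$$

The right side is concave in $q$. Its expectation is thus at most $s^\circ\bar q\log(N/\bar q)\le2s^\circ L\bar q=\delta^2\bar q/32$. Since $\bar h(s)\le\mathbb E\max_ih(x_i)$, we get $\bar h(s)-\bar h(s^\circ)\le\delta^2\bar q/32$ for every $s$.

Now subtract the two instances of Equation 6 and use $2\sigma^2/s^\circ\le1/2$:

$$R_N(s)-R_N(s^\circ)\ge-\frac{\delta^2\bar q}{16}+\frac{\delta^2\bar q}8-(s-2\sigma^2)^+\frac{V_N(s)}s.$$

The theorem follows from $\delta^2\bar q/16\ge\delta^2p/16=g$ and Lemma 1. □

### 6.4 Step 4: Proof of Theorem 2.

Expectations here are over $z$ only. Let

$$G_s(\sigma)=s\,\mathbb E\log\sum_ie^{h(x_i)/s},\qquad G_0(\sigma)=\mathbb E\max_ih(x_i).$$

These are convex and even in $\sigma$, and $G_s$ is nondecreasing in $s$. For $\sigma>0$, we have $G_s'=\mathbb E\langle z,f_s\rangle\in[0,\sqrt{2L}]$. Equation 6 and the identity $R(0,\sigma)=-2G_0+2\sigma G_0'$ give

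$$R(s,\sigma)-R(0,\sigma)+s\operatorname{df}(\sigma)=2(G_0-\bar h(s))+\Big(2\sigma-\frac s\sigma\Big)(G_s'-G_0').\tag{8}$$

Take the weights at $s_1=(1-\epsilon/2)s_0(\sigma)$. Lemma 1 and Equation 7 give $\mathbb Eq\le1-\epsilon/2$. Hence $\max_iw_i\ge\epsilon/4$ with probability at least $\epsilon/4$. The variable $-s_1\log\max_iw_i$ has mean $G_{s_1}-G_0$. It is $2\sigma$-Lipschitz in $z$, so its variance is at most $4\sigma^2$. By Chebyshev's inequality, its mean is at most $s_1\log(4/\epsilon)+4\sigma/\sqrt\epsilon$. Since $s_1\le2\sigma$, for all $\sigma>0$ we have

$$0\le G_s(\sigma)-G_0(\sigma)\le C_\epsilon\sigma\quad\text{whenever }s\le(1-\epsilon/2)s_0(\sigma).\tag{9}$$

Now let $s\le(1-\epsilon)s_0(\sigma)$. The function $\beta\mapsto\beta(G_{1/\beta}-G_0)$ is convex and nonnegative, with derivative $\bar h(1/\beta)-G_0$. Comparing $\beta=1/s$ with $\beta=1/s_1$ gives

$$0\le G_0-\bar h(s)\le\frac s{s_1-s}(G_{s_1}-G_0)\le C_\epsilon\sigma.$$

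Next let $\tau=\epsilon\sigma_0(2L)^{-1/4}/4$ and $\sigma\in[\sigma_0,2\sigma_0]$. Equation 9 applies to $s$ at $\sigma$ and at $\sigma\pm\tau$. Comparing difference quotients of the two convex functions gives

$$|G_s'(\sigma)-G_0'(\sigma)|\le G_0'(\sigma+\tau)-G_0'(\sigma-\tau)+C_\epsilon\sigma_0/\tau.$$

The right side does not depend on $s$. Its average over $[\sigma_0,2\sigma_0]$ is at most $2\tau\sqrt{2L}/\sigma_0+C_\epsilon\sigma_0/\tau\le C_\epsilon L^{1/4}$. Both $\sigma$ and $s/\sigma$ are $O(L^{-1/2})$, so Equation 8 gives the theorem. □

## 7 Proof of Theorem 3

By Lemma 1, it is enough to find the gradient of $F$. We show that a smooth upper bound for $F$ nearly touches it. Convexity then forces the two gradients to nearly agree. The lemmas are proved in Appendix A.

We translate $\pi$ to have mean zero. From here on, $c$ and $C$ depend only on $\Lambda$, and $\eta$ is small enough in terms of $\Lambda$. Since $\kappa\ge1$, this also makes $L$ large.

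### 7.1 Step 1: Control the infinite data problem.

Let $\rho_\theta\propto e^{H_\theta}\pi$. This is the posterior with variance parameter $1/\beta$ at the point $x+(\gamma/\beta)z$. Let $D(\theta)=\mathbb E\int\|v-x\|^2d\rho_\theta$ and $V(\theta)=\mathbb E\operatorname{Tr}\operatorname{Cov}(\rho_\theta)$. As in Lemma 1, $\nabla A=(-D/2,\gamma V)$.

**Lemma 3.** *On any compact subset of $(0,\infty)\times\mathbb R$ that depends only on $\Lambda$,*

$$D\le CL,\qquad\|\nabla^2A\|\le CL,\qquad\operatorname{Var}a\le C\kappa L,\qquad V(\beta,\gamma)\ge c\operatorname{mmse}(1/\beta).$$

Along the ray $\theta_b$, we write $a(b)$, $A(b)$ and $\rho_b$. Then $a'(b)=\int h\,d\rho_b$ and $A''(b)=\mathbb E\operatorname{Var}_{\rho_b}h$. With $k(b)=K(1/b)$, we have

$$k(b)=bA'(b)-A(b),\qquad k'(b)=bA''(b)\ge0.\tag{10}$$

For $b\le1$, Jensen's inequality and convexity give $-b\Lambda L\le A(b)\le bA'(b)\le bA'(1)\le CbL$. We can therefore fix $b_0\le1/(4\Lambda)$, depending only on $\Lambda$, such that

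$$k(b_0)\le L/4,\qquad A(2b_0)-2A(b_0)\le L/4.\tag{11}$$

In particular, $s_N\le1/b_0$. In Steps 2 and 3, we assume $s\le1/b_0$ and put $\beta=1/s$, $b=1/u$ and $t=s/u$. Then $b\in[b_0,\Lambda]$ and $k(b)\le L$, with $k(b)=L$ if $t<1$.

### 7.2 Step 2: Bound $F$ from both sides.

We use the standard fractional moment bound for the random energy model. Since $t\le1$, we have $(\sum_ie^{H_\theta(x_i)})^t\le\sum_ie^{H_{t\theta}(x_i)}$. Jensen's inequality over the training data gives, for every $\theta$,

$$F(\theta)\le U(\theta):=\frac{A(t\theta)+L}t-L.\tag{12}$$

Whether $t=1$ or $k(b)=L$, Equation 10 shows that $U(\theta_\beta)=\beta A'(b)-k(b)$.

**Lemma 4.** *We have $F(\theta_\beta)\ge U(\theta_\beta)-C\beta\eta^2L$.*

### 7.3 Step 3: Compare the gradients.

Let $\omega$ be a unit vector in $\mathbb R^2$. Convexity of $F$, Equation 12 and Lemma 3 give

$$F(\theta_\beta)+\frac\eta t\nabla F(\theta_\beta)\cdot\omega\le U\Big(\theta_\beta+\frac\eta t\omega\Big)\le U(\theta_\beta)+\frac\eta t\nabla A(\theta_b)\cdot\omega+\frac{C\eta^2L}t.$$

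We apply Lemma 4 and multiply by $t/\eta$. Since $t\beta=b\le\Lambda$, this yields $\|\nabla F(\theta_\beta)-\nabla A(\theta_b)\|\le C\eta L$. Since $\beta\sigma\ge c$, Equation 5 now gives

$$R_N(s)=-2\partial_\beta F-\frac{\partial_\gamma F}{\beta\sigma}=R_\infty(u)+V_\infty(u)-\frac b\beta V_\infty(u)+O(\eta L).$$

This is Equation 2.

### 7.4 Step 4: Handle large training noise.

If $s\ge1/b_0$, then $u=s$, and the following lemma completes the proof.

**Lemma 5.** *If $s\ge1/b_0$, then $|R_N(s)-R_\infty(s)|\le C\eta^3L$.*

*Proof of Corollary 1.* Taking $s\ge s_*$ in Theorem 3 gives the upper bound in Equation 3. If $s_N\ge\sigma^2$, the theorem covers all $s$, and $V_\infty\ge0$ gives the lower bound. Otherwise the main term is the Bayes error, which bounds every $R_N(s)$ from below. The second claim follows from Equation 2 and the bound $V_\infty(s_N)\ge c\operatorname{mmse}(s_N)\ge c\operatorname{mmse}(\sigma^2)$ of Lemma 3. The third follows from Equations 2 and 3. □

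## 8 Conclusion

For a denoiser trained to its unconstrained optimum, shrinkage follows from a lack of near duplicates in the data. The error falls linearly in the training variance at first. For log-concave and product data it does so up to the memorization threshold, and the tuned error is asymptotically monotone in the sample size.

Our results concern exact minimizers with redrawn noise. They do not cover narrow networks, early stopping, or a single fixed noise draw. We have also not shown that $R_\infty$ is monotone for every log-concave distribution, so in general the optimum is given by the one dimensional minimization in Equation 3.

## A Proofs of the Lemmas

### A.1 Proof of Lemma 2

Let $\Gamma$ be the gap between the two largest values of $h(x_i)$, so that $\mathbb E\Gamma=\Delta_N$. Given $(x,z)$, we can represent the $h(x_i)$ as a nonincreasing function of independent uniform variables on $[0,1]$. Condition also on the third smallest of these variables, taken to be $1$ if $N=2$. The two smallest, in random order, are then independent and identically distributed. Hence, conditionally, $\Gamma=|X-X'|$ for independent copies $X,X'$. Let $\bar\Gamma$ be its conditional mean.

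We use a pigeonhole argument in the style of Alon & Yuster (1995). The mean distance of $X$ from its median is at most $\bar\Gamma$. So an interval of length $4\bar\Gamma$ carries at least half of the mass of $X$. Split it into at most $1+4\bar\Gamma/s$ pieces of length at most $s$. By Cauchy–Schwarz, $X$ and $X'$ fall in the same piece with probability at least $1/(4(1+4\bar\Gamma/s))$. Jensen's inequality then gives

$$\Pr[\Gamma\le s]\ge\frac s{4(s+4\Delta_N)}.$$

On this event $q\ge(1-q)/e$, so $q\ge1/4$. □

### A.2 Proof of Lemma 3

Enlarge the compact set to a rectangle that contains $(\beta,\sqrt\beta)$ for each of its values of $\beta$. On this rectangle, $\rho_\theta$ has convex Poincaré constant $P\le C$. Let $m$ and $S$ be the mean and covariance of $\rho_\theta$. Applying the inequality to $\|v-x\|^2$, to $\|v-m\|^2$ and to linear functions gives

$$\partial_\beta^2A=\tfrac14\mathbb E\operatorname{Var}_{\rho_\theta}\|v-x\|^2\le PD,\qquad\operatorname{Var}_{\rho_\theta}\|v-m\|^2\le4P\operatorname{Tr}S,\qquad\|S\|_F^2\le P\operatorname{Tr}S.$$

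For fixed $\beta$, $\operatorname{Tr}S$ is a function of the linear tilt $\beta x+\gamma z$. Its Laplacian in that tilt is the sum of the fourth cumulants of $(v_i,v_i,v_j,v_j)$ over $i,j$. Gaussian integration by parts therefore gives

$$\partial_\gamma V=\gamma\,\mathbb E\big[\operatorname{Var}_{\rho_\theta}\|v-m\|^2-2\|S\|_F^2\big].$$

Hence $|\partial_\gamma V|\le CV$, and $\partial_\gamma^2A=V+\gamma\partial_\gamma V\le CV\le CD$. The Hessian of $A$ is positive semidefinite, so $\|\nabla^2A\|\le CD$. In turn, $\|\nabla D\|\le CD$.

At $(\beta,\sqrt\beta)$, the measure $\rho_\theta$ is the true posterior for noise variance $1/\beta$. There $V=\operatorname{mmse}(1/\beta)$ and $D=2\operatorname{mmse}(1/\beta)\le2\Lambda L$. Grönwall's inequality gives the claims about $D$, $\nabla^2A$ and $V$.

Finally, $a+\frac\beta2\|x\|^2$ is convex in $x$ with gradient $\beta m$, and $\nabla_za=\gamma m$. We tensorize the variance over $x$ and $z$, and use the convex and Gaussian Poincaré inequalities:

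$$\operatorname{Var}a\le2\kappa\beta^2(\mathbb E\|x\|^2+\mathbb E\|m\|^2)+\gamma^2\mathbb E\|m\|^2.$$

Since $\mathbb E\|m\|^2\le2D+2\Lambda L$, this is at most $C\kappa L$. □

### A.3 Proof of Lemma 4

The idea, as in Chatterjee & Diaconis (2018), is that slightly more than $e^{\mathrm{KL}}$ samples reach the typical set of a tilted measure.

Let $\mu=\eta^2L$. By Equation 11, there is $b_1\in[b_0,b]$ with $k(b_1)=\min\{k(b),L-(\Lambda+2)\mu\}$. Equation 10 gives

$$0\le A'(b)-A'(b_1)\le\frac{k(b)-k(b_1)}{b_0}\le C\mu.$$

Since $a$ is convex, $a'(b_1)$ lies between its backward and forward difference quotients with step $\eta^3$. Lemma 3 and $\sqrt{\kappa L}=\eta^6L$ then give

$$\big(\mathbb E|a'(b_1)-A'(b_1)|^2\big)^{1/2}\le C\sqrt{\kappa L}/\eta^3+C\eta^3L\le C\eta^3L.$$

Adding $A''(b_1)\le CL$, we get $\mathbb E\int(h-A'(b_1))^2d\rho_{b_1}\le C\eta^6L^2$.

Let $T=\{v:|h(v)-A'(b_1)|\le\mu\}$. By Markov's inequality, outside an event of probability $C\eta^2$, we have both $\rho_{b_1}(T)\ge1/2$ and $a(b_1)\ge A(b_1)-\mu$. In that case,

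$$\pi(T)=\int_Te^{a(b_1)-b_1h}d\rho_{b_1}\ge\tfrac12e^{-k(b_1)-(\Lambda+1)\mu},\qquad\text{so}\quad N\pi(T)\ge\tfrac12e^\mu.$$

Given $(x,z)$, the number of training points in $T$ is binomial. By Chebyshev's inequality, it is at least $N\pi(T)/2$ except with probability $8e^{-\mu}\le C\eta^2$. Thus, with probability at least $1-C\eta^2$,

$$\log\frac1N\sum_ie^{\beta h(x_i)}\ge\beta(A'(b_1)-\mu)+\log\frac{\pi(T)}2\ge U(\theta_\beta)-C\beta\mu.$$

On the remaining event, Jensen's inequality gives

$$\log\frac1N\sum_ie^{\beta h(x_i)}\ge-\beta\Big(\|x\|^2+\frac1N\sum_i\|x_i\|^2+\frac\sigma N\Big|\sum_i\langle z,x_i\rangle\Big|\Big).$$

Since $\operatorname{Var}\|x\|^2\le4\kappa\Lambda L$, the bracket is at most $2\Lambda L+\zeta$ for some $\zeta\ge0$ with $\mathbb E\zeta\le C\sqrt{\kappa L}\le C\mu$. Also, $|U(\theta_\beta)|\le C\beta L$. The remaining event therefore lowers the expectation by at most $C\beta\mu$. □

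### A.4 Proof of Lemma 5

We first prove a moment bound. Let $\nu$ be $\pi$ or the empirical measure, let $0<b\le1/(2\sigma^2)$, and put $Q=\int\|v-x\|^2d\nu_{y,1/b}$. We claim that

$$\mathbb EQ^2\le CL^2.\tag{13}$$

Let $\psi_j(v)=-\|v-x\|^2/j+\sigma\langle z,v-x\rangle$ and $W=\int e^{\psi_4/2\sigma^2}d\nu$. Since $\nu_{y,1/b}\propto e^{b\psi_2}\nu$, Jensen's inequality gives

$$\frac{bQ}4\le\log\int e^{b\psi_4}d\nu-\log\int e^{b\psi_2}d\nu\le2\sigma^2b\log W-b\int\psi_2\,d\nu.$$

We have $\mathbb E_zW=1$, so $(\log W)^+$ has an exponential tail. Also, $\mathbb E\|x\|^4\le CL^2$. Equation 13 follows.

Now let $\beta=1/s\le b_0$, let $m$ be the mean of $\rho_\beta$, and let $\varrho=d\rho_\beta/d\pi$. Then $\int\varrho^2d\pi=e^{\chi(\beta)}$, where $\chi(\beta)=a(2\beta)-2a(\beta)$ is nondecreasing by convexity. By Equation 11 and Lemma 3, the event $\mathcal E=\{\chi(b_0)\le L/2\}$ has probability at least $1-C\eta^{12}$.

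Write $f_s(y)-m=Y/Z$, with $Y=\frac1N\sum_i\varrho(x_i)(x_i-m)$ and $Z=\frac1N\sum_i\varrho(x_i)$. Given $(x,z)\in\mathcal E$, independence of the training points gives

$$\Pr[Z<\tfrac12]\le\frac4{\sqrt N},\qquad\mathbb E\|Y\|^2\le\frac1{\sqrt N}\int\|v-m\|^2d\rho_{2\beta}.$$

On $\mathcal E\cap\{Z\ge1/2\}$ we use $\|f_s(y)-m\|\le2\|Y\|$. On the complement we use Cauchy–Schwarz. Equation 13 applies at both $\beta$ and $2\beta$, so

$$\mathbb E\|f_s(y)-m\|^2\le\frac{CL}{\sqrt N}+CL\big(\eta^{12}+N^{-1/2}\big)^{1/2}\le C\eta^6L.$$

Equation 13 also gives $R_\infty(s)\le CL$. Expanding the square proves the lemma. □

## B Proofs of the Propositions

### B.1 Proof of Proposition 1

We use the following facts about the random energy model (Bovier, 2006, Chapter 9). Let $z_1,\dots,z_n$ be independent standard Gaussians with $(\log n)/J\to\alpha$, and let $p_i\propto e^{\sqrt{2J}z_i}$ sum to one. If $\alpha<1$, then $J^{-1}\log\sum_ie^{\sqrt{2J}z_i}\to2\sqrt\alpha$ in probability and $\mathbb E\sum_ip_i^2\to1-\sqrt\alpha$. If $\alpha>1$, then $\mathbb E\sum_ip_i^2\to0$.

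With probability tending to one, $x$ is a basis vector and all basis vectors drawn are distinct. The error is at most $4$, so we may restrict to this event. On it, for every $s$,

$$\|x-f_s(y)\|^2=1+\sum_{i:\,x_i\ne0}w_i^2.$$

This is at least $1$, and its limit as $s\to\infty$ is at most $1+1/N$. This proves the first claim.

Now let $s=\sigma^2$. Relative to a copy of the origin, a basis vector $x_i$ has weight $e^{\sqrt{2J}\langle z,x_i\rangle-J}$. For $\alpha<1$, the total weight of the basis vectors is $e^{(2\sqrt\alpha-1+o(1))J}$. With high probability, the origin is absent if $\alpha<1/9$, and it appears $e^{(\alpha-1/9+o(1))J}$ times if $\alpha>1/9$.

For $\alpha<1$, we have $\alpha-1/9>2\sqrt\alpha-1$ exactly when $\alpha<4/9$. Hence the origin takes all the weight on $(1/9,4/9)$, where the error tends to $1$. It takes none on $(0,1/9)\cup(4/9,1)$, where the error tends to $2-\sqrt\alpha$. For $\alpha>1$, we use $w_i\le p_i$. □

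### B.2 Proof of Proposition 2

Let $e_n=\mathbb E\max_{i\le n}h(x_i)$. Deleting a uniformly chosen point removes the top ranked one with probability $1/n$, so

$$e_n-e_{n-1}=\Delta_n/n.\tag{14}$$

The first claim follows from $e_N\le\sigma\sqrt{2L}\le1$ and $e_1=-\operatorname{Tr}\operatorname{Cov}(\pi)\ge-1$.

For the second claim, let $\varrho=d\pi_{y,\sigma^2}/d\pi$, and let $\varphi$ be the density of $\sigma z$. Jensen's inequality in the denominator gives

$$\mathbb E\int\varrho^2d\pi=\iint\frac{\varphi(y-v)^2}{\int\varphi(y-v')\,d\pi(v')}\,dy\,d\pi(v)\le\mathbb Ee^{\|x_1-x_2\|^2/\sigma^2}\le\sqrt N.$$

With $Y$ and $Z$ as in Appendix A.4, we have $f_{\sigma^2}-m=Y+(1-Z)(f_{\sigma^2}-m)$. Hence $\|f_{\sigma^2}-m\|\le\|Y\|+2|1-Z|$. Each of these two terms has second moment at most $4/\sqrt N$. The excess over the Bayes error is therefore $\mathbb E\|f_{\sigma^2}-m\|^2\le16/\sqrt N$. □

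### B.3 Proof of Proposition 3

**The gap is nonincreasing in $n$.** Fix $y$ and let $B(r)=\pi\{v:\frac12\|v-y\|^2\le r\}$. Since $\pi$ is log-concave and $\|v-y\|^2$ is convex, $\log B$ is concave. Since $\pi$ is not a point mass, $B$ is continuous. Hence $\frac12\|x_i-y\|^2=\Psi(X_i)$, where the $X_i$ are independent standard exponentials and $\Psi(l)=B^{-1}(e^{-l})$ is convex and decreasing.

Let $X_{(2)}$ be the second largest of $X_1,\dots,X_n$. The largest is $X_{(2)}+X'$, with $X'$ an independent standard exponential. The gap $\Psi(X_{(2)})-\Psi(X_{(2)}+X')$ is nonincreasing in $X_{(2)}$, which is stochastically increasing in $n$. Thus $\Delta_n$ is nonincreasing.

**The threshold is stable.** Let $b\in[b_0/2,2/\sigma^2]$. Lemma 3 and the hypothesis on the Bayes error give $V(\theta_b)\ge cL$. Differentiating $\mathbb E\langle z,m\rangle=b\sigma V(\theta_b)$ in $b$ gives

$$\sigma V(\theta_b)=\mathbb E\operatorname{Cov}_{\rho_b}\big(\langle z,v\rangle-b\sigma\|v-m\|^2,\ h(v)\big)\le\sqrt{CL\,A''(b)}.$$

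The inequality uses Cauchy–Schwarz and the variance bounds of Appendix A.2. Hence $k'(b)\ge cL$ on this interval.

For $|l-L|\le2\eta L$, the solution $b(l)$ of $k(b)=l$ therefore satisfies $1/b(l)=s_N+O(\eta)$. By Equation 10, the derivative of $A'(b(l))$ in $l$ is $1/b(l)$.

**Comparison.** Let $|\log n-L|\le2\eta L$. Apply Equation 12 and Lemma 4 with $(n,2\Lambda)$ in place of $(N,\Lambda)$, divide by $\beta$, and let $\beta\to\infty$. This gives $e_n=A'(b(\log n))+O(\eta^2L)$, and so

$$e_n-e_N=(s_N+O(\eta))\log(n/N)+O(\eta^2L).$$

For $n=\lceil Ne^{\eta L}\rceil$, Equation 14 and monotonicity give $e_n-e_N\le\Delta_N\sum_{j=N+1}^n1/j$. Hence $\Delta_N\ge s_N-C\eta$. Taking $n=\lceil Ne^{-\eta L}\rceil$ gives $\Delta_N\le s_N+C\eta$ in the same way. □
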